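# Jackknife IV estimation with many weak instruments and many outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang (2023) shows that the jackknife estimator UOJIVE2 is asymptotically normal without a leverage condition when the number of instruments is fixed, and consistent when it grows. Both results need moment bounds on every observation. This paper lets the outcome and the regressors of $m$ observations be arbitrary. I show that UOJIVE2 is inconsistent in Wang's own outlier design, contrary to a conjecture made there, and I propose a bounded version, BJIVE, computed by convex quadratic programming. With heteroskedasticity, few or many weak instruments, unrestricted instrument leverage and $q>2$ moments, BJIVE is asymptotically equivalent to Wang's estimator computed on the uncontaminated data, even with polynomially many outliers. Its standard errors remain valid. I also derive its convergence rate for larger $m$, and a lower bound over designs that matches this rate up to logarithmic factors.

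***Keywords:*** Jackknife IV estimator, many weak instruments, heteroskedasticity, leverage, outliers, minimax rate

## 1 Introduction

Published IV estimates often depend on a handful of observations (Young, 2022), and a large number of instruments can make this worse. Suppose the instruments are judge dummies and each judge hears $n$ cases. Then $k$ outliers of size $b$ assigned to one judge contribute $k(k-1)b^2/n$ to the numerator of a jackknife IV estimator. The jackknife stops an observation from serving as its own instrument, but it lets outliers serve as instruments for one another.

Wang (2023) addresses one source of fragility. UOJIVE2 never divides by one minus the leverage, and so it is asymptotically normal under a fixed number of instruments without a leverage bound (Theorem 6.4 there). It is also consistent under the many-instrument assumptions of Hausman et al. (2012) (Theorem 6.5 there). Many-instrument limit distributions for jackknife procedures are given by Chao et al. (2012), Hausman et al. (2012) and Crudu, Mellace and Sándor (2026). These assume leverage bounded away from one and bounded fourth moments for every observation.

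This paper determines, up to logarithms, how many arbitrary observations such results can accommodate. Consider $N$ observations, $K$ instruments, concentration parameter $\mu^2$, errors with $q\ge2$ moments, and $m$ outliers. Put $a_0=\mu/\sqrt N$. When the first-stage signal is spread across the sample, the best attainable error is

$$
\frac{\sqrt{\mu^2+K}}{\mu^2}+\frac1{a_0}\left[\frac mN\left(1+\frac{\sqrt{K/N}}{a_0}+\frac{K/N}{a_0^{q/(q-1)}}\right)\right]^{1-1/q},\tag{1}
$$

up to a power of $\log N$ on the second term. Many weak instruments therefore multiply the fraction of outliers by a factor with three regimes. BJIVE attains (1) without knowing $\mu$. When $q>2$ and the second term is negligible, it has the same limit distribution as Wang's estimator on uncontaminated data. With four moments, about $N^{1/3}$ outliers are harmless at every $K$ and $\mu$ with $\mu^2/\sqrt K\to\infty$.

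Some parts of (1) have precedents. Mikusheva and Sun (2022) show that $\mu^2/\sqrt K\to\infty$ is necessary even without outliers. The exponent $1-1/q$ is familiar from robust mean estimation (see Lugosi and Mendelson, 2021). The middle regime corresponds, as $q\to\infty$, to the threshold of Canonne et al. (2023) for testing a Gaussian mean under adaptive contamination.

Within IV, Sølvsten (2020) improves on LIML under thick tails and many instruments. Klooster and Zhelonkin (2024) study outlier-resistant weak-instrument tests, and Jiao (2026) studies trimmed TSLS. Rohatgi and Syrgkanis (2022) obtain error of order $\sqrt{m/N}$ for contaminated GMM. The preprint arXiv:2607.29532, which I know only by its title, concerns sharp IV rates under adversarial contamination, and I claim no priority for the case of a few strong instruments. The contribution here is the joint dependence on $K,\mu,m,q$ in a fixed heteroskedastic design, together with an estimator that attains it and supports inference.

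Section 2 gives the model. Section 3 shows how UOJIVE2 fails, and Section 4 constructs BJIVE. Section 5 derives its asymptotic properties, Section 6 gives the lower bound, and Section 7 concludes.

## 2 Model setup and existing estimators

### 2.1 Overidentified linear model with outliers

The clean data satisfy

$$
y=X\beta+W\gamma+\epsilon,\qquad X=Z\pi+W\delta+\eta .
$$

The matrices $X,W,Z$ have $L,L_2,K$ columns, and $Z$ and $W$ are nonrandom. The numbers $L$ and $L_2$ are fixed. Everything else, including $K\le N$, may vary with $N$.

The researcher sees $(y^o,X^o,Z,W)$, where $(y^o,X^o)$ differs from $(y,X)$ in at most $m$ rows. The positions and values of these rows may depend on the entire clean sample. The upper bound $m\ge1$ is known. Observations with arbitrarily large error variances are a special case.

Let $M=I-P_W$, and let $P$ be the projection on the columns of $MZ$. Let $D$ be the diagonal part of $P$, with entries $D_i$. Define

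$$
C=P-D,\quad d=\max_iD_i,\quad \Pi=MZ\pi,\quad H=\Pi'C\Pi,\quad \mu^2=\lambda_{\min}(H),\quad s_N=\frac{\sqrt{\mu^2+K}}{\mu^2}.
$$

The value $d=1$ is allowed. Write $\ell=\log N$. A subscript $i$ denotes a row, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The symbol $\lesssim$ hides constants depending only on $q,L,L_2$ and the constants in the assumptions.

### 2.2 Existing estimators

With $\omega=(L+1)/N$, let

$$
\hat\beta_U=\big(X'M(C+\omega I)MX\big)^{-1}X'M(C+\omega I)My .\tag{2}
$$

This is Wang's UOJIVE2 if the controls are listed in both $X$ and $Z$ and $W$ is empty. It is Wang's UIJIVE2 if the controls are placed in $W$. These estimators build on JIVE2 (Angrist, Imbens and Krueger, 1999) and on Ackerberg and Devereux (2009). The results below cover both versions. The symbol $\hat\beta_U$ always refers to the infeasible estimator computed on the clean data.

## 3 Outliers and UOJIVE2

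Formula (2) is linear in $y$, so a single outlier with nonzero weight can move it arbitrarily far. The milder outlier in Section 7.3 of Wang (2023) is already enough.

In that design $N=k^2+1$. There are five dummy instruments, each equal to one on $k$ rows, and an intercept. An additional row, row 1, has its first instrument equal to $k^{2/3}$. The five first-stage coefficients equal one and the true intercepts are zero. The errors are i.i.d. Gaussian with $\operatorname{Var}(\epsilon_i)=0.8$, except that $\epsilon_1$ is multiplied by $N^{1/3}$. Wang conjectures from simulations that UOJIVE2 is consistent here.

**Proposition 3.1.** *In this design, the error of the UOJIVE2 slope converges in distribution to $N(0,\,0.8/36)$.*

The proof is in Appendix A. The limiting variance, $0.022$, agrees with the variances $0.024$ and $0.021$ that Wang reports for the two largest samples.

## 4 From UOJIVE2 to BJIVE

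### 4.1 The jackknife as an average over half-samples

I first write $C$ as an average of split-sample operators, in the spirit of Angrist and Krueger (1995), using the balanced half-samples of McCarthy (1969). Let $J\le2N$ be the smallest power of two exceeding $N$. Let $G$ consist of $N$ nonconstant columns of the Sylvester–Hadamard matrix of order $J$. These columns have entries $\pm1$, are orthogonal, and sum to zero. Draw independent uniform signs $t_1,\dots,t_N$, independently of the clean data, and set

$$
S_j=I+\operatorname{diag}(t_1G_{j1},\dots,t_NG_{jN}),\qquad \bar S_j=2I-S_j .
$$

Then $S_j$ and $\bar S_j$ select complementary sets of rows, and entry by entry

$$
J^{-1}\sum_j\bar S_jPS_j=C,\qquad J^{-1}\sum_j\bar S_j=I.\tag{3}
$$

### 4.2 A bounded first stage

For a trial value $a$ of $a_0=\mu/\sqrt N$, put

$$
\theta(a)=1+\frac{\sqrt d}{a}+\frac d{a^{q/(q-1)}},\qquad
b=\ell a^{-1/(q-1)},\qquad B=\ell\Big(\frac N{m\theta(a)}\Big)^{1/q},\qquad \tau=\ell^3a\,\theta(a).
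$$

Let $\psi_c$ clip each entry to $[-c,c]$. Replace $P$ in (3) by least squares with bounded fitted values:

$$
T(x)=\arg\min\{\|x-z\|:\ Pz=z,\ \|z\|_\infty\le\tau\}.
$$

Applying $T$ column by column, define

$$
\hat X=\frac1J\sum_j\bar S_j\,T\big(S_jM\psi_b(X^o)\big)+\omega M\psi_b(X^o),\qquad
\check X=M\psi_B(X^o),\qquad \check y=M\psi_B(y^o).
$$

Two clipping levels are used because bias in the instrument only costs relevance, whereas bias in the second stage passes into the estimate.

Let $\mathcal G=\{1,\frac12,\frac14,\dots\}\cap[N^{-1/2},1]$. Let $\hat a$ be the largest $a\in\mathcal G$ at which the smallest singular value of $\hat X'\check X$ is at least $Na^2$.

**Definition 1.** BJIVE is $\hat\beta=(\hat X'\check X)^{-1}\hat X'\check y$, evaluated at $\hat a$. If no $a$ qualifies, $\hat\beta=0$.

Computing BJIVE takes $O(N\log N)$ convex quadratic programs. By (3), it equals formula (2) applied to the observed data whenever $\hat a$ exists and no clip or constraint binds.

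### 4.3 Capping leverage

The cost of outliers will depend on $d$, which can be reduced in advance. Lemma 1 of Cohen et al. (2015) states the following. For any matrix with $k$ columns and any $\alpha>0$, one can multiply at most $k/\alpha$ rows by weights in $[0,1]$ so that every leverage is at most $\alpha$.

Apply this to $[Z\ W]$ with $\alpha=\ell(K+L_2)/N$ if $\alpha\le1/2$, and use unit weights otherwise. *Capped BJIVE* is BJIVE computed after multiplying each row of the data by its weight. The weights are nonrandom.

## 5 Asymptotic property of BJIVE

### 5.1 Consistency

Define

$$
\Delta(a)=\frac1a\Big(\frac{m\theta(a)}N\Big)^{1-1/q},\qquad \Delta_N=\Delta(a_0).
$$

**Assumption 1.** The rows $(\epsilon_i,\eta_i)$ are independent with mean zero, and $E\|(\epsilon_i,\eta_i)\|^q\le c_0$ for a known $q\ge2$. Also $\|\beta\|\le c_0$.

**Assumption 2.**

1. $\|\Pi\|^2\le c_0\mu^2$ and $\mu^2\le c_0N$.
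2. $\|\Pi_i\|^2/\mu^2+(P_W)_{ii}\le c_0\ell^2/N$ for every $i$.
3. The entries of $E[y\ X]$ are at most $\ell/2$ in absolute value.

**Assumption 3.** $s_N\to0$ and $\ell^5\Delta_N\to0$.

Assumption 2 spreads the signal across the sample. Some condition of this kind is needed, since outliers could erase a signal carried by $m$ rows. Let

$$
U=\Pi'CM\epsilon+\eta'C\epsilon .
$$

**Lemma 5.1.** *Under Assumptions 1–3, $\hat a\asymp a_0$ with probability tending to one, and $\hat X'\check X=H+o_P(\mu^2)$.*

**Lemma 5.2.** *Under Assumptions 1–3, $U=O_P(\sqrt{\mu^2+K})$ and*

$$
\hat X'(\check y-\check X\beta)=U+O_P\big(\ell^5\Delta_N\mu^2+\ell^{1-q/2}\sqrt{\mu^2+K}\big)+o_P(\mu).
$$

The lemmas and corollaries of this section are proved in Appendix B.

**Theorem 5.1.** *Under Assumptions 1–3, however the outliers are chosen,*

$$
\hat\beta-\beta=O_P(s_N+\ell^5\Delta_N).
$$

*Proof.* Lemma 5.1 gives $(\hat X'\check X)^{-1}=H^{-1}+o_P(\mu^{-2})$. Multiply this by the expansion in Lemma 5.2. ∎

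### 5.2 Asymptotic normality and standard errors

**Assumption 4.** $q>2$ and $\ell^5\Delta_N=o(s_N)$.

**Assumption 5.** $V=\operatorname{Var}(U)$ satisfies $\lambda_{\min}(V)\gtrsim\mu^2+K$.

Assumption 5 holds, for example, if the error covariance matrices have eigenvalues bounded away from zero and $\sum_iD_i(1-D_i)\gtrsim K$. Indeed, for a unit vector $v$, the two parts of $v'U$ are uncorrelated. Their variances are at least constant multiples of $\|MC\Pi v\|^2\ge(v'Hv)^2/\|\Pi v\|^2$ and of $\|C\|^2=\sum_iD_i(1-D_i)$.

I estimate $V$ by a clipped version of the formula of Chao et al. (2012). Let

$$
\rho=\frac1\ell+\frac{\sqrt{N\hat a^2+K}}{N\hat a^2},\qquad \kappa=\max\{1,\log(1/\rho)\}.
$$

Set $\hat A=M\hat X$, $\hat e_i=\psi_\kappa(\check y_i-\check X_i\hat\beta)$ and $\hat f_i=\hat e_i\psi_\kappa(\check X_i)$, and define

$$
\hat V=\sum_i\hat e_i^2\hat A_i'\hat A_i+\sum_{i\ne k}P_{ik}^2\hat f_i'\hat f_k .
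$$

**Lemma 5.3.** *Under Assumptions 1–4, $\hat\beta_U-\beta=H^{-1}U+o_P(s_N)$. If Assumption 5 also holds, $V^{-1/2}U\overset d\to N(0,I)$.*

**Lemma 5.4.** *Under Assumptions 1–4, $\hat V=V+o_P(\mu^2+K)$.*

**Theorem 5.2.** *Under Assumptions 1–4, however the outliers are chosen,*

$$
\hat\beta=\hat\beta_U+o_P(s_N).
$$

*If Assumption 5 also holds, then $\hat V^{-1/2}\hat X'\check X(\hat\beta-\beta)\overset d\to N(0,I)$.*

*Proof.* Under Assumption 4 the remainder in Lemma 5.2 is $o_P(\sqrt{\mu^2+K})$. Hence $\hat\beta-\beta=H^{-1}U+o_P(s_N)$. Apply Lemmas 5.3 and 5.4. ∎

### 5.3 Capped BJIVE and fixed $K$

Let $\Delta_N^*$ be $\Delta_N$ with $K/N$ in place of $d$. It is the second term of (1). Let *Assumption 2′* be Assumption 2 with $\ell^2$ replaced by $1$ in part 2.

**Corollary 1.** *Suppose that Assumptions 1 and 2′ hold and $s_N+\ell^6\Delta_N^*\to0$. Whatever the leverages of $Z$, capped BJIVE satisfies*

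$$
\hat\beta-\beta=O_P(s_N+\ell^6\Delta_N^*).
$$

*If $q>2$ and $\ell^6\Delta^*_N=o(s_N)$, Theorem 5.2 applies to the weighted model. The latter condition holds for all $K$ and $\mu$ when*

$$
m=o\big(N^{(q-2)/(2q-2)}/\ell^{12}\big).\tag{4}
$$

For fixed $K$, capping enforces Assumption 2 by itself. The conclusion of Wang's Theorem 6.4 therefore survives polynomially many outliers.

**Corollary 2.** *Let $K$, $\beta$ and $\pi$ be fixed, with $\pi$ of full column rank and the controls listed in $X$ and $Z$. Suppose that the errors are i.i.d. and centered, with $q>2$ moments and $\sigma_\epsilon^2>0$. Suppose also that $Z'Z/N\to\Sigma\succ0$ and $\sum_i\|Z_i\|^q=O(N)$. Under (4), capped BJIVE satisfies*

$$
\sqrt N(\hat\beta-\beta)\overset d\to N\big(0,\sigma_\epsilon^2(\pi'\Sigma\pi)^{-1}\big).
$$

## 6 Optimality

**Theorem 6.1.** *Fix $q\ge2$. There are constants $c,c_0>0$ with the following property. For all $N\ge55$, $1\le K\le N/2$, $0<\mu^2\le N$ and $m\ge1$, there is a design of $K$ group dummies, with $L=1$ and no controls, in which every estimator $\tilde\beta$ has*

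$$
\sup\ \Pr\big(|\tilde\beta-\beta|\ge c\min\{1,\ s_N+\Delta_N^*\}\big)\ge\tfrac14 .
$$

*The supremum is over models with $H=\mu^2$ that satisfy Assumptions 1 and 2′, and over rules that replace at most $m$ outcomes.*

The proof is in Appendix C. With Corollary 1, it shows that (1) is the minimax rate over designs, up to a factor $\ell^6$ on its second term.

Ignoring logarithms, and given $s_N\to0$, consistency is possible exactly when $m$ is of smaller order than

$$
m_1=Na_0^{q/(q-1)}/\theta(a_0),\qquad\text{with } d=K/N.
$$

The clean-data rate $s_N$ is attainable up to $m_2=m_1s_N^{q/(q-1)}$ and no further. The table gives one example from each regime, with $q=4$.

| $K$ | $\mu^2$ | Leading term of $\theta$ | $m_1$ | $m_2$ |
|---|---|---|---|---|
| any $K\le N/2$ | $N$ | first | $N$ | $N^{1/3}$ |
| $N^{1/2}$ | $N^{1/3}$ | second | $N^{17/36}$ | $N^{13/36}$ |
| $N/2$ | $N^{3/4}$ | third | $N^{2/3}$ | $N^{1/3}$ |

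## 7 Conclusion

Removing the row-wise division does not protect a jackknife IV estimator from outliers. Clipping the data and bounding the first-stage fit does, at no first-order cost. Up to logarithms, it protects against as many outliers as any estimator can in the worst case over designs.

The results have limits. The matrices $Z$ and $W$ are taken to be correctly recorded, and $m$ and $q$ are inputs. Assumption 2 excludes some designs that Hausman et al. (2012) allow on clean data, such as endogenous regressors whose strengths have different orders. It also excludes the sparse design of Section 3. The logarithmic factors in the tuning were chosen for the proofs, and I have not studied finite-sample performance.

## Appendix A. Proof of Proposition 3.1

Here $W$ is empty and $Z$ contains the intercept $\mathbf 1$. Write the endogenous regressor as $x=p+\eta$. Then $p_1=k^{2/3}$, another $5k$ entries of $p$ equal one, and the rest are zero.

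The residual $u$ from regressing $\mathbf 1$ on the five instruments has $u_1=k(1-p_1)/(p_1^2+k)$ and $\|u\|^2\ge k^2-5k$. Hence

$$
1-D_1=\frac k{p_1^2+k}-\frac{u_1^2}{\|u\|^2}\sim k^{-1/3}.
$$

Since $Cp=(I-D)p$ and $\operatorname{tr}D=6$, we have $p'Cp\sim6k$, $\|Cp\|^2=O(k)$ and $(Cx)_1=k^{1/3}(1+o_P(1))$.

Write $\epsilon_1=N^{1/3}e$ with $e\sim N(0,0.8)$. Using (F1) below,

$$
x'Cx=6k+o_P(k),\qquad x'C\epsilon=ke+o_P(k).
$$

Moreover $x'C\mathbf 1$ and $\mathbf 1'C\epsilon$ are $O_P(k)$, and $\mathbf 1'C\mathbf 1=N-6$. The term $\omega I$ adds $O_P(1)$ to each of these five quantities. Solving the two normal equations gives a slope error of $e/6+o_P(1)$. ∎

## Appendix B. Asymptotic proofs

### B.1 Preliminary facts

**(F1)** The operator norm of $C$ is at most one. Also $\sum_kC_{ik}^2\le D_i$, $\sum_iD_i\le K$ and $|P_{ik}|\le d$. For independent centered pairs $(f_i,g_i)$ and a nonrandom matrix $R$,

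$$
E(f'Cg)^2\le2K\max_iEf_i^2\max_iEg_i^2,\qquad E\|Rf\|^2\le\|R\|^2\max_iEf_i^2 .
$$

**(F2)** The absolute entries of column $i$ of $P_W$ sum to at most $\sqrt{N(P_W)_{ii}}\lesssim\ell$. Thus $\|Mh\|_1\lesssim\ell\|h\|_1$ and $\|Mh\|_\infty\lesssim\ell\|h\|_\infty$.

**(F3)** The map $T$ is a projection on a closed convex set, and $T(x)=T(Px)$. Thus

$$
\|T(x)-T(\tilde x)\|^2\le(T(x)-T(\tilde x))'(x-\tilde x),\qquad \|T(x)-T(\tilde x)\|\le\|P(x-\tilde x)\|.
$$

**(F4)** Suppose that $|Ev|\le c/2$ and that $u=v-Ev$ has a bounded $q$th moment. Then $|\psi_c(v)-v|\le|u|1\{|u|>c/2\}$. So clipping changes the mean by $O(c^{1-q})$, and changes the centered variable by $O(c^{1-q/2})$ in $L^2$. It does not increase the variance.

**Lemma B.1.** *Let $\zeta_i$ be independent and centered, with $E\zeta_i^2\lesssim1$ and $|\zeta_i|\lesssim B$. Let $\mathcal V\subset[-2\tau,2\tau]^N$ be finite and contain $0$, and let $g\sim N(0,I)$. Then*

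$$
E\max_{v\in\mathcal V}|v'\zeta|\lesssim E\max_{v\in\mathcal V}v'g+\tau B\log|\mathcal V| .
$$

*Proof.* By Bernstein's inequality, the increments of $v\mapsto v'\zeta$ have tails at most $2\exp(-\min\{t^2/d_2^2,\,t/d_1\})$. Here $d_2$ is a constant times Euclidean distance, and $d_1$ is a constant times $B$ times sup-norm distance. Under this increment condition, Theorem 2.2.23 of Talagrand (2014) bounds the expected maximal increment by a constant times $\gamma_2(\mathcal V,d_2)+\gamma_1(\mathcal V,d_1)$, where $\gamma_1,\gamma_2$ are the generic chaining functionals.

The majorizing measure theorem (Theorem 2.4.1 there) gives $\gamma_2(\mathcal V,d_2)\lesssim E\max_vv'g$. By its definition, $\gamma_1$ is at most a constant times the diameter times $\log|\mathcal V|$. ∎

### B.2 Proof of Lemmas 5.1 and 5.2

Assumption 3 implies $\mu\to\infty$. Let $a_-$ be the largest grid point not exceeding $a_0/2$, so that $a_-\asymp a_0$. Let $\mathcal G_+=\{a\in\mathcal G:a\ge a_-\}$.

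For $a\in\mathcal G_+$ put $\nu=\sqrt Na$. Then $\mu\lesssim\nu$, $\sum_{\mathcal G_+}\mu/\nu\lesssim1$, and $\Delta(a)\lesssim\Delta_N\mu/\nu$. Since $B=b\,\Delta(a)^{-1/(q-1)}$, for large $N$ we have

$$
\ell\le b\le B\le\ell\sqrt N,\qquad \sqrt Nb^{1-q}\le\nu/\ell,\qquad \sqrt NB^{1-q}\le\nu\Delta(a).
$$

Define

$$
\Gamma=\ell m\tau B=\ell^5\nu^2\Delta(a)\lesssim\ell^5\Delta_N\mu\nu,\qquad
\phi=\ell^{-1}+\mu^{-1/2}+(\ell^5\Delta_N)^{1/2}\to0 .
$$

Fix a column $x$ of $X$ and a column $v$ of $[y\ X]$. Put $p=MEx$, $p_v=MEv$, $u_x=x-Ex$ and $u_v=v-Ev$. Decompose

$$
\psi_b(x^o)=Ex+r_x+\xi+h_x,\qquad \psi_B(v^o)=Ev+r_v+\zeta+h_v .
$$

Here $r_x,r_v$ are the nonrandom clipping biases, and $\xi,\zeta$ are the centered clipped clean variables. The vectors $h_x,h_v$ have at most $m$ nonzero entries, bounded by $2b$ and $2B$ respectively. By (F4), $\|r_x\|\lesssim\nu/\ell$ and $\|r_v\|\lesssim\nu\Delta(a)$.

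*Step 1: the ideal fit satisfies the constraint.* Let $z_j^*=PS_j(p+\xi)$. Each entry of $z_j^*-p$ is a sum of independent centered terms of size $O(db)$, with total variance $O(\ell^2a^2+d)$. By Bernstein's inequality, with probability at least $1-N^{-4}$ the corresponding entry of $z_j^*$ is at most a constant times

$$
\ell a+\sqrt\ell\,(\ell a+\sqrt d)+\ell db\lesssim\tau/\ell .
$$

Also $\Pr(\|P_W\xi\|>\sqrt\nu)\lesssim1/\nu$ by (F1).

Let $\mathcal E$ be the event that $\|z_j^*\|_\infty\le\tau$ and $\|P_W\xi\|\le\sqrt\nu$ for all $j$, all $x$ and all $a\in\mathcal G_+$. A union bound gives $\Pr(\mathcal E)\to1$. On $\mathcal E$ we have $z_j^*=T(S_j(p+\xi))$.

*Step 2: the actual fit is close to the ideal fit.* Let $w_j=T(S_jM\psi_b(x^o))-z_j^*$. On $\mathcal E$, $\|w_j\|_\infty\le2\tau$. Facts (F2) and (F3) then give

$$
\|w_j\|^2\le w_j'S_j(Mr_x-P_W\xi+Mh_x)\lesssim\|w_j\|(\nu/\ell+\sqrt\nu)+\Gamma .
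$$

Hence $\|w_j\|\lesssim\phi\nu$.

Let $\hat x$ be the column of $\hat X$ corresponding to $x$, and let $\hat x_0$ be the same column without its $\omega$ term. By (3), on $\mathcal E$,

$$
\hat x_0=C(p+\xi)+\bar w,\qquad \bar w=J^{-1}\sum_j\bar S_jw_j,\qquad \|\bar w\|\lesssim\phi\nu,\qquad\|\hat x_0\|_\infty\le\tau.\tag{5}
$$

*Step 3: outliers cannot align the fit with the second-stage noise.* I claim that

$$
E|\bar w'\zeta|1_{\mathcal E}\lesssim\Gamma+\phi\nu.\tag{6}
$$

Fix $j$ and drop it from the notation. Condition on the signs and on the clean rows selected by $S$. Then $x_0=S(p+\xi+Mr_x)$ is fixed, while $\bar S\zeta$ has independent centered entries. Let

$$
\mathcal U=\{S(Mh+f):\ h\text{ has at most }m\text{ nonzero entries},\ \|h\|_\infty\le2b,\ P_Wf=f,\ \|f\|\le\sqrt\nu\}.
$$

On $\mathcal E$, whatever the outliers are, there is $u\in\mathcal U$ such that

$$
w=[T(x_0+u)-T(x_0)]+[T(x_0)-T(S(p+\xi))].
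$$

The second bracket is fixed and has norm at most $2\|r_x\|$. Its inner product with $\bar S\zeta$ therefore has mean absolute value $O(\nu/\ell)$.

For the first bracket, take an $N^{-2}$-net of $\mathcal U$ that contains $0$. Enumerating the supports of $h$ and discretizing $m+L_2$ coordinates gives a net of log-cardinality $O(m\ell)$. By (F3), passing to the net changes the inner product by $O(N^{-2}B\sqrt N)=O(1)$.

Let $\mathcal V$ be the image of the net under $u\mapsto T(x_0+u)-T(x_0)$. By (F3) and the Sudakov–Fernique inequality,

$$
E\max_{\mathcal V}v'g\le E\sup_{\mathcal U}u'Pg
\lesssim\ell mb\,E\|Pg\|_\infty+\sqrt\nu\,E\|P_WSPg\|
\lesssim\ell mb\sqrt{d\ell}+\sqrt\nu .
$$

This is $O(\Gamma+\sqrt\nu)$, because $\tau\ge\ell^3\sqrt d$ and $b\le B$. Lemma B.1 adds $\tau B\log|\mathcal V|\lesssim\Gamma$. Averaging over $j$ proves (6).

*Step 4: collecting terms.* With $\check v=M\psi_B(v^o)$,

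$$
\hat x'\check v=\hat x_0'p_v+\hat x_0'Mh_v+\hat x_0'Mr_v+\hat x_0'M\zeta+\omega\psi_b(x^o)'\check v .
$$

The following bounds hold in mean absolute value on $\mathcal E$.

- By (5) and (F2), the second term is $O(\Gamma)$.
- By (5) and (F1), the third term is $O((\mu+1+\phi\nu)\|r_v\|)=O(\Gamma)$.
- The fourth term equals $p'CM\zeta+\xi'C\zeta-\xi'CP_W\zeta+\bar w'\zeta-\bar w'P_W\zeta$. Its last three parts are $O(\Gamma+\phi\nu)$ by (F1), Cauchy–Schwarz, (5) and (6). By (F1) and (F4), replacing $(\xi,\zeta)$ with $(u_x,u_v)$ in its first two parts costs $O(\ell^{1-q/2}\sqrt{\mu^2+K})$.
- Both $M\psi_b(x^o)$ and $\check v$ have expected squared norm $O(N+mB^2)$. Since $B/N\le\tau$, the fifth term is $O(1+\Gamma)$.

Therefore

$$
\hat x'\check v=\hat x_0'p_v+p'CMu_v+u_x'Cu_v+R,\qquad
E|R|1_{\mathcal E}\lesssim\Gamma+\phi\nu+\ell^{1-q/2}\sqrt{\mu^2+K}.\tag{7}
$$

By (F1), $p'CMu_v+u_x'Cu_v$ has $L^2$ norm $O(\sqrt{\mu^2+K})$. The same bound holds for $U$.

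*Step 5: the choice of $a$.* By (5), $E|\hat x_0'p_v-p'Cp_v|1_{\mathcal E}\lesssim\phi\mu\nu$. Together with (7), this gives

$$
E\|\hat X'\check X-H\|1_{\mathcal E}\lesssim(\phi+s_N)\mu\nu .
$$

Dividing by $\nu^2$ and summing over $\mathcal G_+$ shows that $\max_{\mathcal G_+}\|\hat X'\check X-H\|/\nu^2=o_P(1)$.

When this maximum is below $1/2$, the point $a_-$ qualifies, because $\mu^2\ge4Na_-^2$. Moreover every qualifying $a\in\mathcal G_+$ has $\nu^2\le2\mu^2$. So $a_-\le\hat a\le\sqrt2a_0$ with probability tending to one, which proves Lemma 5.1.

This interval contains a bounded number of grid points, so the remainder bound in (7) holds in probability at $\hat a$. Since $p_y=\Pi\beta$ and $u_y=\epsilon+\eta\beta$, the terms $\hat x_0'p_v$ cancel in $\hat X'(\check y-\check X\beta)$. This proves Lemma 5.2. ∎

### B.3 Proof of Lemma 5.3

We have $MX=\Pi+M\eta$ and

$$
\eta'MCM\epsilon-\eta'C\epsilon=-\eta'P_WC\epsilon-\eta'MCP_W\epsilon=O_P(1)
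$$

by (F1) and Cauchy–Schwarz. The $\omega$ terms are also $O_P(1)$. Thus the numerator of $\hat\beta_U-\beta$ is $U+O_P(1)$. The same calculation gives the denominator $H+O_P(\sqrt{\mu^2+K})$, and the first claim follows.

For the second claim I use Lindeberg replacement for multilinear forms, as in Rotar (1979). Put $n_*=\mu^2+K$ and $A=MC\Pi=M(I-D)\Pi$. Assumption 2 gives $\|A\|^2\lesssim\mu^2$ and $\max_i\|A_i\|^2\lesssim\ell^2\mu^2/N$.

Fix a unit vector $v$, and let $F=v'V^{-1/2}U$ and $\bar q=\min(q,3)$. Because $C$ has zero diagonal, $F$ is affine in each row $(\epsilon_i,\eta_i)$. By the Marcinkiewicz–Zygmund and Minkowski inequalities, the coefficient of that row has $\bar q$th absolute moment $O([(\|A_i\|^2+D_i)/n_*]^{\bar q/2})$.

Replace the rows one at a time by Gaussian vectors with the same covariances. For a test function with three bounded derivatives, Taylor's theorem bounds the total change in its expectation by a constant times

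$$
\sum_i\Big(\frac{\|A_i\|^2+D_i}{n_*}\Big)^{\bar q/2}\lesssim\Big(\frac{\ell^2}N+\frac1{n_*}\Big)^{\bar q/2-1}\to0 .
$$

With Gaussian rows, $F$ is a centered quadratic polynomial in a standard normal vector and has unit variance. Its quadratic part has operator norm $O(n_*^{-1/2})$. Diagonalizing this part shows that the cumulant of order $k\ge3$ is $O(n_*^{1-k/2})$. Hence $F\overset d\to N(0,1)$, and the Cramér–Wold device completes the proof. ∎

### B.4 Proof of Lemma 5.4

By Lemma 5.1 it suffices to treat a nonrandom $a\asymp a_0$. Then $\rho\asymp\ell^{-1}+s_N\to0$, $\phi\lesssim\sqrt\rho$, $n_*\gtrsim\rho^{-2}$ and $\Gamma=o(\sqrt{n_*})$. Call a quantity *small* if it is $O_P(\rho^c)$ for some $c>0$. Multiplication by a power of $\kappa$ preserves smallness.

Let $\Lambda=\rho^{-1/4}$ and define

$$
\bar\eta=\psi_\Lambda(\eta)-E\psi_\Lambda(\eta),\qquad \bar A=A+C\bar\eta,\qquad e_i=\psi_\kappa(\epsilon_i),\qquad f_i=e_i\psi_\kappa(\Pi_i+\eta_i).
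$$

Let $\bar V$ be $\hat V$ with $(\bar A,e,f)$ in place of $(\hat A,\hat e,\hat f)$.

*Replacing $\hat V$ by $\bar V$.* By (5), (F1) and (F4), $\|\hat A-\bar A\|/\sqrt{n_*}$ is small. The $\omega$ term is negligible here because $mB^2\le\ell^2N$.

Give row $i$ the weight $(\|\bar A_i\|^2+D_i)/n_*$, so that the total weight is $O_P(1)$. The replaced rows have small total weight, because $\|\hat A_i\|^2+D_i\lesssim\ell^2\tau^2$ and $m\ell^2\tau^2\le\Gamma^2/\ell^2$. The rows with $\|(\epsilon_i,\eta_i)\|>\Lambda$ also have small total weight, because $\bar A_i$ is independent of row $i$.

On all other rows, clipping at $B$ is inactive for large $N$. There,

$$
\check v_i=p_{v,i}+u_{v,i}-[P_W(r_v+\zeta+h_v)]_i .
$$

The last term is $O_P(\ell^{2-q}+\ell/\sqrt N+\ell^2mB/N)$ uniformly in $i$. This is small, since $mB/N\le\ell\Delta(a)$.

On these rows, $\|\Pi_i+\eta_i\|\,\|\hat\beta-\beta\|=O_P((\ell a_0+\Lambda)s_N)$ uniformly. This is also small, since $\ell a_0s_N=\ell\sqrt{s_N}\,n_*^{1/4}/\sqrt N\lesssim\sqrt{s_N}$. Thus $\hat e_i-e_i$ and $\hat f_i-f_i$ are uniformly small on these rows.

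On every row, $\hat e_i,e_i$ are $O(\kappa)$ and $\hat f_i,f_i$ are $O(\kappa^2)$. Since $\sum_kC_{ik}^2\le D_i$, it follows that $(\hat V-\bar V)/n_*$ is small.

*Concentration of $\bar V$.* Resampling row $k$ changes $\bar V$ by at most a constant times

$$
\kappa^2\|\bar A_k\|^2+\Lambda\|(C\operatorname{diag}(e_i^2)\bar A)_k\|+\kappa^4\Lambda^2D_k .
$$

We have $E\|\bar A_k\|^4\lesssim\|A_k\|^4+\Lambda^4D_k^2$. The Efron–Stein inequality therefore bounds the variance of each entry of $\bar V$ by a constant times $\kappa^8(\ell^2n_*^2/N+\Lambda^4n_*)=o(n_*^2)$.

*Mean of $\bar V$.* Direct calculation gives

$$
V=\sum_iE\epsilon_i^2\Big(A_i'A_i+\sum_kC_{ik}^2E\eta_k'\eta_k\Big)+\sum_{i\ne k}P_{ik}^2E[\epsilon_i\eta_i]'E[\epsilon_k\eta_k].
$$

The mean of $\bar V$ has the same form, with $Ee_i^2$, $E\bar\eta_k'\bar\eta_k$ and $Ef_i$ in the corresponding places. By (F4), the first two differ from their counterparts by $o(1)$ uniformly.

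Finally, $Ef_i=\operatorname{Cov}(e_i,\psi_\kappa(\Pi_i+\eta_i))+O(\kappa^{2-q})$ is bounded. It equals $E[\epsilon_i\eta_i]+o(1)$ uniformly over rows with $\|\Pi_i\|\le\kappa/2$. Only $O(\mu^2/\kappa^2)=o(n_*)$ rows violate this inequality. Hence $E\bar V=V+o(n_*)$. ∎

### B.5 Proof of Corollaries 1 and 2

Let $\Omega$ be the diagonal matrix of weights. At most $N/\ell$ weights differ from one. The weighted errors satisfy Assumption 1, and the weighted design has $d\le2\alpha\lesssim\ell K/N$.

*Corollary 1.* If $\alpha>1/2$, the model is unchanged. Otherwise, let $Q$ be an orthonormal basis for the columns of $W$. Assumption 2′ and $Q'\Pi=0$ give

$$
Q'\Omega^2Q=I+O(1/\ell),\qquad Q'\Omega^2\Pi=O(\mu/\ell),\qquad \Pi'\Omega^2\Pi=\Pi'\Pi+O(\mu^2/\ell).
$$

The weighted signal is $\Omega\Pi-\Omega Q(Q'\Omega^2Q)^{-1}Q'\Omega^2\Pi$. Its rows are $O(\mu/\sqrt N)$, and its Gram matrix is $\Pi'\Pi+O(\mu^2/\ell)$. All weighted leverages are at most $1/2$, so the weighted concentration parameter is of order $\mu^2$.

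In both cases the weighted model satisfies Assumption 2, and its $\Delta_N$ is $O(\ell\Delta_N^*)$. Theorems 5.1 and 5.2 apply.

For the last claim, $\theta(a)\lesssim(1+\sqrt d/a)^{q/(q-1)}$ because $d\le1$ and $q\ge2$. Hence $\Delta_N^*\lesssim s_N\sqrt N(m/N)^{1-1/q}$, and (4) suffices.

*Corollary 2.* By Hölder's inequality, both $Z'\Omega^2Z/N$ and $Z'\Omega^4Z/N$ tend to $\Sigma$. The leverage cap then gives $\|\Omega_{ii}Z_i\|^2\lesssim\ell$ and $d\to0$. So the weighted model satisfies Assumption 2, with

$$
H/N\to\pi'\Sigma\pi,\qquad V/N\to\sigma_\epsilon^2\pi'\Sigma\pi .
$$

Since $\theta(a_0)\asymp1$, condition (4) gives Assumptions 3 and 4. Apply Theorem 5.2 and Lemma 5.3. ∎

## Appendix C. Proof of Theorem 6.1

Put $d=K/N$ and $q^*=q/(q-1)$. Take $K$ groups of size $n=\lfloor N/K\rfloor\ge2$, and set all variables to zero on the remaining rows. Choose $p$ so that $K(n-1)p^2=\mu^2$. Then $p\le2a_0\le2$.

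In group $g$ let $EX_i=t_gp$, where $t_g=\pm1$. Then $H=\mu^2$, and Assumption 2′ holds for $|\beta|\le1$. Give the $t_g$ independent uniform priors, and compare $\beta=r$ with $\beta=-r$ for some $r\le1$. If the two laws of the observed data are within total variation $1/2$, every estimator errs by at least $r$ with probability at least $1/4$ in some model. It suffices to treat the two terms of (1) separately.

*The sampling term.* Let $X_i-EX_i$ and $y_i-Ey_i$ be independent standard normals, and use no outliers. The group sums divided by $\sqrt n$ are sufficient. With $\lambda^2=np^2\le2\mu^2/K$, their densities relative to $N(0,I_2)$ are

$$
f_\pm(x,y)=e^{-(1+r^2)\lambda^2/2}\cosh(\lambda x\pm r\lambda y).
$$

By convexity, the Kullback–Leibler divergence per group is at most $2r^2\lambda^2$. It is also at most

$$
\chi^2(f_+,f_-)\le4E\sinh^2(\lambda x)\,E\sinh^2(r\lambda y)=(e^{2\lambda^2}-1)(e^{2r^2\lambda^2}-1),
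$$

which is $O(r^2\lambda^4)$ for $\lambda\le1$. The total divergence is therefore $O(Kr^2\min\{\lambda^2,\lambda^4\})=O(r^2/s_N^2)$. By Pinsker's inequality we may take $r=c\min\{1,s_N\}$.

*The outlier term.* For $0<z\le2$, let $F_z$ put mass $(z/2)^{q^*}$ at $z(z/2)^{-q^*}$ and the remaining mass at zero. This law has mean $z$ and $q$th moment $2^q$.

In group $g$ let $y_i=\operatorname{sign}(\beta)\,t_gY_i$ and $X_i=t_g\tilde X_i$. The variables $Y_i\sim F_{rp}$ and $\tilde X_i$ are all independent. The common law of the $\tilde X_i$ is either $N(p,1)$ or $F_p$. Assumption 1 holds in both cases.

Let $\upsilon$ be the total variation distance between the laws of one group's regressors under $t_g=1$ and under $t_g=-1$. The Gaussian choice gives $\upsilon\le p\sqrt n\le2a_0/\sqrt d$. The other choice gives $\upsilon\le n(p/2)^{q^*}\le a_0^{q^*}/d$. Since also $\upsilon\le1$, the better choice has $\upsilon\le6/\theta(a_0)$.

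The marginal law of $X$ is the same under both hypotheses. Couple them with the same $X$ and the same $Y$. Given $X$, couple the outcome signs $\operatorname{sign}(\beta)t_g$ maximally in each group. They then disagree with probability

$$
E\,|2\Pr(t_g=1\mid X)-1|=\upsilon .
$$

The two samples differ only in outcomes for which these signs disagree and $Y_i\ne0$. For $r=\min\{1,\Delta_N^*\}/12$, the expected number of such outcomes is at most

$$
N\cdot\frac6{\theta(a_0)}\cdot(ra_0)^{q^*}\le\frac m2 .
$$

Under $\beta=r$, let the replacement rule draw the coupled sample and substitute it whenever at most $m$ outcomes differ. Under $\beta=-r$, replace nothing. By Markov's inequality, the two observed samples coincide with probability at least $1/2$. ∎

## References

Ackerberg, D. and P. Devereux (2009). Improved JIVE estimators for overidentified linear models with and without heteroskedasticity. *Review of Economics and Statistics* 91.

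Angrist, J., G. Imbens and A. Krueger (1999). Jackknife instrumental variables estimation. *Journal of Applied Econometrics* 14.

Angrist, J. and A. Krueger (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics* 13.

Canonne, C., S. Hopkins, J. Li, A. Liu and S. Narayanan (2023). The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. arXiv:2307.10273.

Chao, J., N. Swanson, J. Hausman, W. Newey and T. Woutersen (2012). Asymptotic distribution of JIVE in a heteroskedastic IV regression with many instruments. *Econometric Theory* 28.

Cohen, M., Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford (2015). Uniform sampling for matrix approximation. *ITCS*. arXiv:1408.5099.

Crudu, F., G. Mellace and Z. Sándor (2026). Jackknife instrumental variable inference. arXiv:2604.15437.

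Hausman, J., W. Newey, T. Woutersen, J. Chao and N. Swanson (2012). Instrumental variable estimation with heteroskedasticity and many instruments. *Quantitative Economics* 3.

Jiao, X. (2026). A simple robust procedure in instrumental variables regression. arXiv:2607.26960.

Klooster, J. and M. Zhelonkin (2024). Resistant inference in instrumental variable models. arXiv:2403.16844.

Lugosi, G. and S. Mendelson (2021). Robust multivariate mean estimation: The optimality of trimmed mean. *Annals of Statistics* 49.

McCarthy, P. (1969). Pseudo-replication: Half samples. *Review of the International Statistical Institute* 37.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. *Review of Economic Studies* 89.

*Robust instrumental variables: Sharp rates and inference under adversarial contamination* (2026). arXiv:2607.29532.

Rohatgi, D. and V. Syrgkanis (2022). Robust generalized method of moments: A finite sample viewpoint. *NeurIPS*.

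Rotar, V. (1979). Limit theorems for polylinear forms. *Journal of Multivariate Analysis* 9.

Sølvsten, M. (2020). Robust estimation with many instruments. *Journal of Econometrics* 214.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

Wang, L. B. (2023). Estimating overidentified linear models with heteroskedasticity and outliers. arXiv:2305.17615.

Young, A. (2022). Consistency without inference: Instrumental variables in practical application. *European Economic Review* 147.
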